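\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\newcommand{\zero}{\boldsymbol{0}_n}
\newcommand{\one}{\boldsymbol{1}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}
\title{A short proof that competitive epidemic networks can have two survival-of-the-fittest outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the deterministic Susceptible--Infected--Susceptible (SIS) model of two viruses competing on a two-layer network, with each layer strongly connected and above the epidemic threshold. Suppose the layers have the same single virus endemic equilibrium, and the associated left Perron vectors are linearly independent. A theorem of Ye, Anderson, Janson, Gracy and Johansson states that an arbitrarily small change of one layer can then make both survival-of-the-fittest equilibria locally exponentially stable. We give a short proof of this theorem, including its first-order description of the change. The idea is to choose the endemic equilibrium of the second virus first, and to realize it exactly by rescaling the rows of the infection matrix. A one-line identity, applied once to each virus, then gives stability. Neither $M$-matrix theory nor an eigenvalue perturbation formula is needed. The new layer is obtained in closed form, as we illustrate on a two-node network.
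\end{abstract}
\end{frontmatter}

\section{Introduction}

Compartmental models describe an epidemic by tracking how much of a population is in each health state. In the Susceptible--Infected--Susceptible (SIS) framework, recovery confers no immunity, so a virus may circulate indefinitely. For one virus on a strongly connected network of populations, the long-term behavior was determined by Lajmanovich and Yorke~\cite{LY}.

The bivirus model adds a second virus, which spreads on its own network layer and competes with the first for susceptible individuals~\cite{Sahneh,Santos,Liu,YAL}. A virus that persists while its rival disappears wins the ``survival-of-the-fittest'' battle. Several known conditions single out one winner~\cite{Santos,Liu,YAL}. That the winner can instead depend on the initial state was shown for a special three-node network in~\cite{CHL}, and for two nodes in~\cite{YAL}.

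Networks of arbitrary size were treated by Ye, Anderson, Janson, Gracy and Johansson~\cite{Ye}. They start from two strongly connected layers that share an endemic equilibrium and have linearly independent left Perron vectors there. Their main theorem perturbs one layer so that both survival-of-the-fittest equilibria become locally exponentially stable. Their proof, the only one we know of, has three parts. It uses the inverse of an $M$-matrix to select two entries that can be changed without losing nonnegativity. It then expands the equilibrium equation to locate the new endemic equilibrium approximately. Finally, it carries out a separate eigenvalue perturbation calculation for each virus.

The contribution of this paper is a simpler proof of that theorem. The equilibrium equation is nonlinear in the equilibrium but linear in the infection matrix, so we prescribe the equilibrium and solve for the matrix. This takes one division per row, preserves nonnegativity and irreducibility automatically, and leaves no equilibrium to be located. It replaces the first two parts of the earlier argument. The third part is replaced by an exact stability test that is symmetric in the two viruses. The first-order relation in the theorem is recovered at the end by subtracting two equilibrium equations.

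The starting configuration and the conditions in the theorem are due to~\cite{Ye}, and our ingredients are classical. Rescaling rows amounts to changing recovery rates~\cite[Lemma~3.7]{YAL}, and the nodal equilibrium equation that we solve for the scale factors appears, for example, in~\cite[Eq.~(6)]{VMO}. Pairing a test vector with a left Perron vector is the usual way to obtain Collatz--Wielandt bounds. What we add is the observation that these two devices suffice.

\subsection*{Paper Outline}
Section~\ref{sec:model} sets out the model and the problem. Section~\ref{sec:results} gives the stability test, the theorem and the resulting construction, and the theorem is proved in the Appendix. Section~\ref{sec:case} works through an example, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation and Preliminaries}
Throughout, $n\geq 2$. Inequalities between vectors, strict or not, hold in every entry, and $\zero$ and $\one$ are the vectors of zeros and ones. We write $X=\diag(x)$, $\bar Y=\diag(\bar y)$, and so on. The spectral radius of $M$ is $\rho(M)$.

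We use the Perron--Frobenius theorem in the following form~\cite[Chapter~2]{BP}: if $M$ is nonnegative and irreducible, then $\rho(M)$ is a simple eigenvalue and has a left eigenvector $p>\zero$, called a left Perron vector. For every $w>\zero$, therefore,
\begin{equation}\label{eq:pair}
(\rho(M)-1)\,p^\top w=p^\top(Mw-w).
\end{equation}
In particular, $Mw<w$, $Mw=w$ and $Mw>w$ imply $\rho(M)<1$, $\rho(M)=1$ and $\rho(M)>1$, respectively.

\section{Bivirus Network Model}\label{sec:model}

Let $x_i$ and $y_i$ be the fractions of population $i$ that carry virus~1 and virus~2. With unit recovery rates and nonnegative $n\times n$ infection matrices $A$ and $B$, the dynamics are
\begin{equation}\label{eq:model}
\dot x=-x+(I-X-Y)Ax,\qquad \dot y=-y+(I-X-Y)By.
\end{equation}
Call a matrix \emph{admissible} if it is nonnegative, irreducible, and has spectral radius greater than one. This says that its layer is strongly connected and above the epidemic threshold.

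\begin{assumption}\label{ass}
Both $A$ and $B$ are admissible.
\end{assumption}

For admissible $A$, the single virus equilibrium equation $(I-X)Ax=x$ has exactly one nonzero solution $\bar x$ in $[0,1]^n$, and $\zero<\bar x<\one$~\cite{LY}. We call $\bar x$ the endemic equilibrium of $A$, and write $\bar y$ for that of $B$. Thus
\begin{equation}\label{eq:equi}
A\bar x=(I-\bar X)^{-1}\bar x,\qquad B\bar y=(I-\bar Y)^{-1}\bar y.
\end{equation}
The survival-of-the-fittest equilibria of Eq.~\eqref{eq:model} are $(\bar x,\zero)$ and $(\zero,\bar y)$.

\textbf{Problem formulation.} Given $A$, we seek $B$ for which both of these equilibria are locally exponentially stable, so that each virus wins from some initial states.

Like~\cite{Ye}, we begin from the standard linearization criterion~\cite[Theorem~3.10]{YAL}. Its short verification is included in the Appendix for completeness.

\begin{proposition}\label{prop}
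Under Assumption~\ref{ass}, $(\bar x,\zero)$ is locally exponentially stable if $\rho((I-\bar X)B)<1$, and $(\zero,\bar y)$ is locally exponentially stable if $\rho((I-\bar Y)A)<1$.
\end{proposition}

\section{Main Results}\label{sec:results}

We first express the two conditions of Proposition~\ref{prop} through the difference $\bar y-\bar x$. We then state the theorem and turn it into a design procedure.

\subsection{An exact stability test}

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, let $p$ and $q$ be left Perron vectors of $(I-\bar Y)A$ and $(I-\bar X)B$, respectively. Then
\begin{align}
\rho((I-\bar Y)A)<1&\iff p^\top\bar X(I-\bar X)^{-1}(\bar y-\bar x)>0,\label{eq:testA}\\
\rho((I-\bar X)B)<1&\iff q^\top\bar Y(I-\bar Y)^{-1}(\bar y-\bar x)<0.\label{eq:testB}
\end{align}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:equi},
\[
(I-\bar Y)A\bar x-\bar x=-\bar X(I-\bar X)^{-1}(\bar y-\bar x).
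\]
So Eq.~\eqref{eq:pair} with $M=(I-\bar Y)A$ and $w=\bar x$ gives Eq.~\eqref{eq:testA}. Exchanging the viruses gives Eq.~\eqref{eq:testB}.
\end{proof}

\subsection{Existence of two stable survival equilibria}

Let $A$ and $B'$ be admissible matrices with the same endemic equilibrium, so that
\begin{equation}\label{eq:common}
(I-\bar X)A\bar x=(I-\bar X)B'\bar x=\bar x.
\end{equation}
Both $(I-\bar X)A$ and $(I-\bar X)B'$ then have spectral radius one. Let $u$ and $v$ be their respective left Perron vectors, scaled so that $u^\top\bar x=v^\top\bar x=1$, and put
\[
G=\bar X(I-\bar X)^{-1},\qquad F=(I-\bar X)^{-2}-B'.
\]

\begin{theorem}\label{thm}
Let $A$ and $B'$ be admissible with the same endemic equilibrium $\bar x$, and let $u$ and $v$ be linearly independent. Then some $\xi\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:xi}
u^\top G\xi>0>v^\top G\xi.
\end{equation}
Fix any such $\xi$.
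\begin{enumerate}
\item[1.] For all sufficiently small $\epsilon>0$, there exist a vector $\delta x=\epsilon\xi+o(\epsilon)$ and a matrix $\delta B=O(\epsilon)$ such that $B:=B'+\delta B$ is nonnegative,
\begin{equation}\label{eq:link}
\delta B\,\bar x=F\,\delta x,
\end{equation}
and the following hold:
\begin{enumerate}
\item[(a)] $u^\top G\,\delta x>0$ and $v^\top G\,\delta x<0$;
\item[(b)] $B$ is admissible, with endemic equilibrium $\bar y=\bar x+\delta x+o(\epsilon)$;
\item[(c)] $(\bar x,\zero)$ and $(\zero,\bar y)$ are both locally exponentially stable for Eq.~\eqref{eq:model}.
\end{enumerate}
\item[2.] Conclusions (a)--(c) hold, for sufficiently small $\epsilon>0$, for every family of solutions of Eq.~\eqref{eq:link} with $\delta x=\epsilon\xi+o(\epsilon)$, $\delta B\to0$, and $B=B'+\delta B$ nonnegative.
\end{enumerate}
\end{theorem}

Item~1 is \cite[Theorem~1]{Ye}, with the small parameter made explicit and the direction $\xi$ left free. Item~2 says that the particular choice of $\delta B$ is immaterial. It covers, for instance, the two-entry perturbations of~\cite{Ye}, whose parameter $\beta$ plays the role of $\epsilon$. How small $\epsilon$ must be depends on the family, and Section~\ref{sec:case} shows that this is unavoidable.

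\subsection{Closed-form construction procedure}

The proof yields a suitable $B$ for any admissible $A$, as follows.

\textbf{Step 1.} Replace a row $a_i^\top$ of $A$ by a different nonnegative row $b^\top$ that is positive wherever $a_i^\top$ is and satisfies $b^\top\bar x=a_i^\top\bar x$. Such a row exists because $n\geq2$. (Changing a single row is an idea from~\cite{Ye}.) The resulting $B'$ is irreducible and satisfies Eq.~\eqref{eq:common}, and $B'\bar x>\bar x$ gives $\rho(B')>1$. The vectors $u$ and $v$ are independent, since
\[
u^\top(I-\bar X)B'-u^\top=u_i(1-\bar x_i)(b-a_i)^\top\neq\zero^\top.
\]

\textbf{Step 2.} Solve the two linear equations $u^\top G\xi=1$ and $v^\top G\xi=-1$.

\textbf{Step 3.} Choose $\epsilon>0$ with $y=\bar x+\epsilon\xi\in(0,1)^n$, and set
\begin{equation}\label{eq:B}
B=\diag(r_1,\dots,r_n)\,B',\qquad r_i=\frac{y_i}{(1-y_i)(B'y)_i}.
\end{equation}
If an inequality of Proposition~\ref{prop} fails, halve $\epsilon$ and recompute $B$. The Appendix shows that both inequalities hold for all small $\epsilon$, so the procedure terminates.

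\section{Two-Node Case Study}\label{sec:case}

Take
\[
A=\begin{bmatrix}7/4&1/4\\7/4&1/4\end{bmatrix},\qquad
B'=\begin{bmatrix}3/2&1/2\\1/2&3/2\end{bmatrix}.
\]
Here $\bar x=[1/2,1/2]^\top$, $G=I$, $u=[7/4,1/4]^\top$ and $v=[1,1]^\top$, so $\xi=[1,-3]^\top$ satisfies Eq.~\eqref{eq:xi}. With $\epsilon=1/30$, Eq.~\eqref{eq:B} gives
\[
\bar y=\begin{bmatrix}8/15\\2/5\end{bmatrix},\qquad
B=\begin{bmatrix}12/7&4/7\\5/13&15/13\end{bmatrix}.
\]
The matrix $(I-\bar Y)A$ has rank one and trace $29/30$. For $w=[21,10]^\top$, we have $(I-\bar X)Bw=[146/7,255/26]^\top<w$. Both spectral radii are thus below one, and either virus can win.

The same $A$ and $B'$ show that no single smallness threshold serves all solutions of (a) and Eq.~\eqref{eq:link}. For small $s>0$, let
\[
\delta x=[s-s^3,\,-s-s^3]^\top,\qquad \delta B=\diag(F\,\delta x)\,B'.
\]
Then (a) and Eq.~\eqref{eq:link} hold, and $B=B'+\delta B$ is admissible. However,
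\[
\det\big(I-(I-\bar X)B\big)=-\tfrac92s^2+s^3+2s^6<0,
\]
so $(I-\bar X)B$ has an eigenvalue greater than one and $(\bar x,\zero)$ is unstable. This is consistent with Theorem~\ref{thm}, because the limiting direction $[1,-1]^\top$ does not satisfy the strict inequalities in Eq.~\eqref{eq:xi}.

\section{Conclusion}\label{sec:conclusion}

For strongly connected layers above the epidemic threshold, we have derived the theorem of~\cite{Ye} from a row rescaling and one Perron vector identity. The argument is local: it does not describe the regions of attraction or the coexistence equilibria, for which counting results are given in~\cite{AY}. Since Lemma~\ref{lem} has no smallness hypothesis, it may also help in designing networks whose two endemic equilibria are far apart.

\appendix
\section{Proof of Theorem~\ref{thm} and Proposition~\ref{prop}}

\textbf{Proof of Theorem~\ref{thm}}: The rows $u^\top G$ and $v^\top G$ are linearly independent because $G$ is invertible, so Eq.~\eqref{eq:xi} has a solution. Fix one. Steps 1--3 prove Item~1. Throughout, $\epsilon>0$ is sufficiently small and limits are taken as $\epsilon\to0$.

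\textit{Step 1: prescribing the equilibrium.} Let $y=\bar x+\epsilon\xi\in(0,1)^n$ and define $B$ by Eq.~\eqref{eq:B}. Each $r_i$ is positive, so $B$ is nonnegative and irreducible. By construction $By=(I-Y)^{-1}y>y$, so $\rho(B)>1$ and $\bar y=y$. Each $r_i$ is smooth in $\epsilon$ and equals $1$ at $\epsilon=0$ by Eq.~\eqref{eq:common}, so $\delta B:=B-B'=O(\epsilon)$. In particular,
\begin{equation}\label{eq:limits}
B\to B',\qquad (\bar y-\bar x)/\epsilon\to\xi.
\end{equation}

\textit{Step 2: stability.} This step uses only the admissibility of $B$ and Eq.~\eqref{eq:limits}. Scale the vectors of Lemma~\ref{lem} so that $p^\top\bar x=q^\top\bar x=1$; being positive, they are then bounded. By continuity of the spectral radius, every limit point of $p$ is a left eigenvector of $(I-\bar X)A$ for the simple eigenvalue $1$, with the same normalization as $u$. Hence $p\to u$, and likewise $q\to v$. After division by $\epsilon$, the expressions on the right of Eqs.~\eqref{eq:testA} and~\eqref{eq:testB} therefore tend to
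\[
u^\top G\xi>0\qquad\text{and}\qquad v^\top G\xi<0.
\]
Lemma~\ref{lem} and Proposition~\ref{prop} give (c).

\textit{Step 3: recovering $\delta x$.} Since $(I-\bar X)^2B'\bar x=(I-\bar X)\bar x<\bar x$, we have $\rho((I-\bar X)^2B')<1$, so $F$ is invertible. Define $\delta x:=F^{-1}\delta B\,\bar x$, so that Eq.~\eqref{eq:link} holds. Subtracting $B'\bar x=(I-\bar X)^{-1}\bar x$ from $B\bar y=(I-\bar Y)^{-1}\bar y$ gives the exact relation
\begin{equation}\label{eq:diff}
F\,\delta x=\delta B\,\bar x=\big[(I-\bar X)^{-1}(I-\bar Y)^{-1}-B\big](\bar y-\bar x).
\end{equation}
The bracket tends to $F$, so $\delta x/\epsilon\to\xi$. This gives (a) and (b), and proves Item~1.

\textit{Item 2.} For such a family, $B$ is irreducible because the positive entries of $B'$ stay positive, and $\rho(B)\to\rho(B')>1$. So $B$ is admissible. Every limit point $z\in[0,1]^n$ of $\bar y$ solves $(I-Z)B'z=z$, and hence equals $\bar x$ or $\zero$. It is not $\zero$, since $\rho((I-\bar Y)B)=1$ would then force $\rho(B')=1$. Thus $\bar y\to\bar x$. Eq.~\eqref{eq:diff} still holds and its bracket again tends to $F$, so $(\bar y-\bar x)/\epsilon\to\xi$. This gives (b) and Eq.~\eqref{eq:limits}, Step~2 gives (c), and (a) follows from Eq.~\eqref{eq:xi}. \qed

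\medskip
\textbf{Proof of Proposition~\ref{prop}}: The Jacobian of Eq.~\eqref{eq:model} at $(\bar x,\zero)$ is block triangular, with diagonal blocks
\[
J=(I-\bar X)A-I-\diag(A\bar x)\qquad\text{and}\qquad(I-\bar X)B-I.
\]
We have $J\bar x=-\diag(A\bar x)\bar x<\zero$. For large $c$, the matrix $I+J/c$ is nonnegative and irreducible, so $\rho(I+J/c)<1$ by Eq.~\eqref{eq:pair}. Hence the eigenvalues of $J$ have negative real parts. So do those of the second block when $\rho((I-\bar X)B)<1$, and local exponential stability follows. The other equilibrium is handled by exchanging the viruses. \qed

\end{document}
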